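\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Or}{\mathcal{O}(r)}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sd}{\mathsf{b}}
\newcommand{\se}{\mathsf{e}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Online SGD for multi-spiked matrix PCA with close SNRs]{Sharp sample complexity of online SGD for multi-spiked matrix PCA with close signal-to-noise ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
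We study online stochastic gradient descent (SGD) on the Stiefel manifold for the multi-spiked matrix model in dimension $N$, when the signal-to-noise ratios (SNRs) are separated by gaps of order $\varepsilon=\varepsilon(N)$. Ben Arous, Gerbelot and Piccolo proved that polynomially many samples give exact recovery for well-separated SNRs, and left small gaps open. We determine the sample complexity across the range of gaps, with lower bounds that hold for every constant step size. It is $\log N$ when $\varepsilon\gg 1/\log N$. At $\varepsilon\asymp1/\log N$ it jumps to $\log^2N$, and from there on it equals $\max\{\varepsilon^{-2},N^{-1/2}\varepsilon^{-3}\}$. Above the critical gap, the spikes are found one at a time. Below it, SGD first finds their span, in a random basis whose law we compute. The basis then follows a Langevin diffusion on the orthogonal group, at a temperature proportional to the square of the step size. Finally, for weak spikes and $N^{-1/2}\ll\varepsilon\lesssim1/\log N$, we construct a schedule with two step sizes that needs only $\varepsilon^{-1}$ samples.
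\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When a model has several hidden directions, a gradient method must find their span and must also tell the directions apart. In quadratic models the second task is delicate, since it relies entirely on differences between the signal strengths. If the strengths are equal, the loss is invariant under rotations and only the span is identifiable. This paper is about the cost of the second task when the symmetry is barely broken.

We work in the setting of Ben Arous, Gerbelot and Piccolo~\cite{BGP}, who analyzed online SGD for tensor PCA with $r$ orthogonal spikes and SNRs $\lambda_1\ge\dots\ge\lambda_r$. For matrices they treat two cases. If consecutive SNRs differ by a factor larger than $\sqrt2$, then $n\gg\log^2(N)\,N^{(1-\lambda_r^2/\lambda_1^2)/2}$ samples suffice to recover every spike, through a mechanism they call \emph{sequential elimination}~\cite[Theorem 1.9]{BGP}. If the SNRs are equal, then $n\gg\log^3N$ samples suffice to recover the span~\cite[Theorem 1.11]{BGP}. They prove no lower bounds, and they leave open the case of small gaps, possibly depending on $N$.

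We address three questions. (1) How far can these sample complexities be lowered? (2) How small can the gaps be before sequential elimination stops? (3) What does SGD do beyond that point, and how many samples does it need there?

\subsection{Setting}

Fix $r\ge2$, $\lambda>0$ and $\mu=\diag(\mu_1,\dots,\mu_r)$ with $\mu_1>\dots>\mu_r=0$. For a \emph{gap} $\varepsilon=\varepsilon(N)\in[0,1]$, the SNRs are
\[
\Lambda=\diag(\lambda_1,\dots,\lambda_r)=\lambda I+\varepsilon\mu .
\]
The case $\varepsilon=1$ covers all fixed distinct positive SNRs, and $\varepsilon=0$ covers equal SNRs. The spikes are the columns of an unknown $V\in\mathrm{St}(N,r)=\{X\in\R^{N\times r}:X^\top X=I\}$. We observe $n$ independent samples
\[
Y^t=W^t+\sqrt N\,V\Lambda V^\top .
\]
The entries of $W^t$ are i.i.d., with a fixed centered sub-Gaussian law of variance $2\sigma^2>0$. As in~\cite{BGP}, we assume throughout that $n=n(N)$ grows at most polynomially.

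The algorithm is that of~\cite{BGP} for tensors of order two. The loss is $\mathcal L(X;Y)=-\Tr(\Lambda X^\top YX)$, the initialization $X_0$ is uniform on $\mathrm{St}(N,r)$, and
\begin{equation}\label{eq:sgd}
X_{t+1}=(X_t+U_t)(I+U_t^\top U_t)^{-1/2},\qquad U_t=-\frac\delta N\nabla_{\mathrm{St}}\mathcal L(X_t;Y^{t+1}),
\end{equation}
where $\nabla_{\mathrm{St}}\mathcal L=\nabla\mathcal L-\frac12X(X^\top\nabla\mathcal L+\nabla\mathcal L^\top X)$. We measure the step size by
\[
\eta=2\delta/\sqrt N .
\]
It may depend on $N$ in any way, but is constant in time except in Theorem~\ref{thm:two}. The \emph{correlations} $m_{ij}(t)$ are the entries of $M_t=V^\top X_t$.

\subsection{Main results}

We write $x\gg y$ if $y/x\to0$ as $N\to\infty$.

\begin{defn}[Recovery]
Online SGD achieves \emph{exact recovery} if $|m_{ii}(n)|\to1$ in probability for every $i$. It achieves \emph{subspace recovery} if $M_n^\top M_n\to I$ in probability.
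\end{defn}

\subsubsection{Main results for a constant step size}

\begin{thm}[Logarithmic sample complexity]\label{thm:above}
\hfill
\begin{enumerate}
\item[(a)] Suppose that $\eta\to0$ and $\liminf\eta n/\log N>1/(2\lambda^2)$. Then online SGD achieves subspace recovery. If moreover $\varepsilon\log N\to\infty$, it achieves exact recovery.
\item[(b)] Conversely, subspace recovery implies $\eta\to0$ and $\liminf\eta n/\log N\ge1/(2\lambda^2)$.
\end{enumerate}
In particular, if $\varepsilon\log N\to\infty$, some step size gives exact recovery if and only if $n\gg\log N$.
\end{thm}

Both bounds of~\cite{BGP} can thus be lowered to $\log N$ and no further. The separation by a factor $\sqrt2$ can be replaced by any gap much larger than $1/\log N$. Our main theorem shows that this last condition is optimal, and gives the sample complexity when it fails.

\begin{thm}[Sample complexity for small gaps]\label{thm:below}
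Suppose that $\varepsilon=O(1/\log N)$, and set
\[
n_\ast=\max\{\varepsilon^{-2},\,N^{-1/2}\varepsilon^{-3}\}.
\]
\begin{enumerate}
\item[(a)] If $n\gg n_\ast$, some step size gives exact recovery.
\item[(b)] If $n=O(n_\ast)$, then for every step size no spike is recovered by any column:
\[
\lim_{\theta\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P\Big(\max_{i,j}|m_{ij}(n)|\ge1-\theta\Big)=0 .
\]
\end{enumerate}
\end{thm}

The two theorems give the following thresholds for exact recovery.
\[
\begin{array}{c|c|c|c}
\text{gap}&\varepsilon\gg1/\log N&N^{-1/2}\lesssim\varepsilon\lesssim1/\log N&\varepsilon\lesssim N^{-1/2}\\ \hline
\text{samples}&\log N&\varepsilon^{-2}&N^{-1/2}\varepsilon^{-3}
\end{array}
\]
The first transition is discontinuous. For $\varepsilon=C/\log N$ the threshold is $\log^2N$ for every constant $C$, and it is $\log N$ as soon as $C\to\infty$.

In the third regime the obstruction is algorithmic. The noise in the symmetrized sample mean of the $Y^t/\sqrt N$ has operator norm $O(n^{-1/2})$, so its eigenvectors recover the spikes once $n\gg\varepsilon^{-2}$.

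\subsubsection{Main result for two step sizes}

The lower bound can be beaten by changing the step size once.

\begin{thm}[Quadratic speed-up]\label{thm:two}
Suppose that $\lambda<\sigma$ and $N^{-1/2}\ll\varepsilon=O(1/\log N)$. If $n\gg\varepsilon^{-1}$, there are deterministic $\eta_1,\eta_2$ and $n_1\le n$ such that online SGD, run with step size $\eta_1$ for $n_1$ steps and $\eta_2$ afterwards, recovers all the spikes in reverse order: $|m_{i,r+1-i}(n)|\to1$ in probability for every $i$.
\end{thm}

The first step size tends to $2/(\sigma^2-\lambda^2)$, and all correlations remain $o(1)$ while it is in use. We do not claim that $\varepsilon^{-1}$ is optimal among all schedules. We also do not treat SNRs whose gaps have different orders, a situation that arises only for $r\ge3$.

\subsection{Related works}

To our knowledge, the bounds of~\cite{BGP} quoted above are the best known for~\eqref{eq:sgd} with $r\ge2$. The same authors study Langevin dynamics for this model in~\cite{BGP2}.

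For one spike, the logarithmic search phase was analyzed by Ben Arous, Gheissari and Jagannath~\cite{BGJ1}, who later showed that a large step size makes the equator stable~\cite{BGJ2}. Theorem~\ref{thm:two} exploits this effect. Dey~\cite{Dey} found the exact transition time and its random profile for Oja's algorithm with one spike. Theorem~\ref{thm:dyn}(a) below is a matrix analogue of that profile.

For several directions, streaming PCA bounds such as~\cite{AL,HNW} concern the subspace found by Oja's algorithm. That is a different iteration, and our lower bounds do not apply to it. Ben Arous, Erdogdu, Vural and Wu~\cite{BEVW} analyze SGD on the Stiefel manifold for quadratic networks, and align the individual directions in a separate fine-tuning step.

The gradient flow that appears in our limit is Brockett's~\cite{Bro}; see~\cite{LF} for recent work at a fixed spectrum. For rotation-invariant learning rules, including Oja's subspace rule, a rotational diffusion cubic in the learning rate was derived from an SDE approximation by Pashakhanloo~\cite{Pas}, building on~\cite{PK}. The same mechanism underlies our third regime. We prove a high-dimensional limit theorem in which it competes with a weak symmetry breaking, using the perturbed test function method~\cite{Kus}.

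\subsection{Overview}

Section~\ref{sec:outline} outlines the proofs. Section~\ref{sec:dyn} states our results on the trajectories and deduces Theorems~\ref{thm:above} and~\ref{thm:below}. Section~\ref{sec:onestep} contains the one-step estimates. Sections~\ref{sec:small} and~\ref{sec:large} treat gaps below and above $1/\log N$, and Section~\ref{sec:two} proves Theorem~\ref{thm:two}. The appendix contains a stability lemma.

\section{Outline of proofs}\label{sec:outline}

This section is heuristic and is not used later.

\subsection{Escape from the equator}

While $M_t$ is small, $m_{ij}(t)\approx N^{-1/2}G_{ij}e^{\lambda_i\lambda_j\eta t}$ with $G$ Gaussian. The gap enters the rates at \emph{first} order, and it acts until $\eta t\asymp\log N$. If $\varepsilon\log N\to\infty$, the rows and columns reach macroscopic size one after another. We show that the dynamics then performs Gaussian elimination on a rescaled correlation matrix, and ends at a diagonal matrix. If $\varepsilon\log N$ is bounded, all directions escape together, and $M_t$ lands on a random orthogonal matrix $Q$.

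\subsection{Rotation inside the signal subspace}

On the orthogonal group, $\Tr(\Lambda Q^\top\Lambda Q)$ equals a constant plus $\varepsilon^2\Tr(\mu Q^\top\mu Q)$. The gap now enters at \emph{second} order, and $Q$ drifts by $\eta\varepsilon^2$ per step. This change of order causes the jump in sample complexity.

The noise keeps $X_t$ at distance $\sqrt\eta$ from the signal subspace. Its fluctuations at that distance rotate $Q$ with variance $\eta^3/N$ per step. Exact recovery therefore requires
\[
\eta\ll1,\qquad \eta^3/N\ll\eta\varepsilon^2,\qquad n\eta\varepsilon^2\gg1 ,
\]
and these conditions are compatible exactly when $n\gg n_\ast$. The schedule of Theorem~\ref{thm:two} keeps the iterates near the equator for $1/\varepsilon$ steps, which is long enough for the first-order effect to sort the directions.

\section{Main results in dynamical form}\label{sec:dyn}

We call $\eta$ \emph{admissible} if $\eta\to0$ and $1/\eta$ grows at most polynomially. Set $\sigma_N^2=\sigma^2(1-r/N)$ and
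\[
h_j=(1+\eta^2\sigma_N^2\lambda_j^2)^{1/2},\qquad \rho_{ij}=\frac{1+\eta\lambda_i\lambda_j}{h_j},\qquad t_k=\Big\lceil\frac{\log N}{2\log\rho_{kk}}\Big\rceil\quad(1\le k\le r).
\]
The quantity $\eta^{-1}\log\rho_{ij}$ is a smooth function of $(\lambda_i,\lambda_j,\eta,\sigma_N)$, equal to $\lambda_i\lambda_j$ at $\eta=0$. In particular, $\eta t_k\sim\log N/(2\lambda_k^2)$ for admissible $\eta$.

\begin{thm}[Sequential elimination]\label{thm:seq}
Let $\eta$ be admissible and $\varepsilon\log N\to\infty$. For every $k$, the following hold in probability. If $\eta(n-t_k)\to-\infty$, the $k$th row and column of $M_n$ tend to zero. If $\eta(n-t_k)\to+\infty$, then $|m_{kk}(n)|\to1$.
\end{thm}

We equip the orthogonal group $\Or$ with the Frobenius metric and write $\Delta$ for its Laplacian. The gradient $\nabla\phi(Q)$ is the skew-symmetric matrix such that $\frac{d}{ds}\phi(Qe^{s\Theta})|_{s=0}=\langle\nabla\phi(Q),\Theta\rangle$ for all skew-symmetric $\Theta$. Let
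\[
f(Q)=\Tr(\mu Q^\top\mu Q),\qquad\text{so that}\qquad\nabla f(Q)=[Q^\top\mu Q,\mu].
\]
The drift and diffusion rates per step are
\[
\sa=\frac{\eta\varepsilon^2}2,\qquad \sd=\frac{\lambda^2\sigma^4\eta^3}{4N}.
\]
We write $\pol(G)=G(G^\top G)^{-1/2}$ for the polar factor and $\Rightarrow$ for convergence in law.

In view of Theorem~\ref{thm:two}, we allow any $X_0$, independent of the data, such that
\begin{equation}\label{eq:init}
M_0/\varsigma\Rightarrow G,\qquad N^{-1/2}\le\varsigma\le N^{-1/4},
\end{equation}
where $\varsigma$ is deterministic and $G$ has independent nondegenerate centered Gaussian entries. The uniform initialization satisfies~\eqref{eq:init} with $\varsigma=N^{-1/2}$.

\begin{thm}[Simultaneous escape and slow rotation]\label{thm:dyn}
Let $\eta$ be admissible. Assume~\eqref{eq:init} and $\varepsilon\log(1/\varsigma)\to\ell<\infty$. Set $t_\ast=\lceil\log(1/\varsigma)/\log\rho_{rr}\rceil$ and $G_\ell=e^{\ell\mu/\lambda}Ge^{\ell\mu/\lambda}$.
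\begin{enumerate}
\item[(a)] If $\eta(n-t_\ast)\to s\in[-\infty,\infty)$, then $M_n\Rightarrow G_\ell(G_\ell^\top G_\ell+e^{-2\lambda^2s}I)^{-1/2}$, read as $0$ if $s=-\infty$.
\end{enumerate}
If instead $\eta(n-t_\ast)\to\infty$, then subspace recovery holds, and moreover:
\begin{enumerate}
\item[(b)] If $(\sa n,\sd n)\to(a,b)\in[0,\infty)^2$, then $M_n$ converges in law to the value at time $1$ of the process on $\Or$ with generator $a\langle\nabla f,\nabla\rangle+b\Delta$, started at $\pol(G_\ell)$.
\item[(c)] If $\sd n\to\infty$ and $\sa/\sd\to\beta<\infty$, then $M_n$ converges in law to the probability measure on $\Or$ whose Haar density is proportional to $e^{\beta f}$.
\end{enumerate}
\end{thm}

In all proofs we pass freely to subsequences along which the relevant parameters converge in the extended real line.

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:above} and~\ref{thm:below}}]
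We first dispose of step sizes that are not admissible. If $\eta$ is bounded below, Lemma~\ref{lem:large} shows that the operator norm of $M_n$ is at most $1-c$ with probability tending to one. If $\eta n\to0$, then $M_n\to0$ in probability, because each step moves $M$ by $O(\eta)$; see~\eqref{eq:crude}. In every other case $\eta$ is admissible along a subsequence.

Theorem~\ref{thm:above} now follows from Theorem~\ref{thm:seq} when $\varepsilon\log N\to\infty$, and from Theorem~\ref{thm:dyn} otherwise, since $\eta t_\ast=\eta t_r\sim\log N/(2\lambda^2)$.

\emph{Proof of Theorem~\ref{thm:below}(b).} It suffices to show that no subsequential limit in law of $M_n$ charges the set $\{\max_{i,j}|m_{ij}|=1\}$. If $\eta(n-t_\ast)$ is bounded above, the limit has operator norm less than one almost surely, by Theorem~\ref{thm:dyn}(a). So let $\eta(n-t_\ast)\to\infty$.

If $(\sa+\sd)n$ is bounded, Theorem~\ref{thm:dyn}(b) applies. Suppose that $(\sa+\sd)n\to\infty$. If we had $\sa/\sd\to\infty$, that is $\eta\ll\varepsilon\sqrt N$, then
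\[
(\sa+\sd)n=O(\eta\varepsilon^2n_\ast)=O\Big(\eta+\frac{\eta}{\varepsilon\sqrt N}\Big)\to0,
\]
a contradiction. Hence Theorem~\ref{thm:dyn}(c) applies.

In both cases the limit has a Haar density. For (b), this is because $\pol(G_\ell)$ has a density, and the process is either elliptic or a flow of diffeomorphisms. Since $r\ge2$, the set in question is Haar-null.

\emph{Proof of Theorem~\ref{thm:below}(a).} Fix $a>0$ and take $\eta=2a/(\varepsilon^2n)$, which is admissible. Then
\[
\sa n=a,\qquad \sd n=O(N^{-1}\varepsilon^{-6}n^{-2})\to0,\qquad \eta n\gtrsim\log^2N\gg\eta t_\ast .
\]
By Theorem~\ref{thm:dyn}(b), $M_n$ converges to the gradient ascent flow of $f$ at time $a$, started at $\pol(G_\ell)$.

We recall the analysis of this flow~\cite{Bro}. At a critical point $Q$, the matrix $Q^\top\mu Q$ commutes with $\mu$, so it equals $\diag(\mu_{\pi(i)})$ for a permutation $\pi$. Near such a point,
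\begin{equation}\label{eq:hess}
\nabla f(Qe^Z)_{ij}=-(\mu_i-\mu_j)(\mu_{\pi(i)}-\mu_{\pi(j)})Z_{ij}+O(|Z|^2).
\end{equation}
Thus $f$ is a Morse function whose only local maxima are the diagonal sign matrices. By the stable manifold theorem, the flow converges to one of them from almost every starting point. For $\ell$ in a bounded interval, the densities of the $G_\ell$ are dominated by one integrable function, so the convergence in probability is uniform in $\ell$. Letting $a\to\infty$ slowly with $N$ gives exact recovery.
\end{proof}

\section{One-step estimates}\label{sec:onestep}

\textit{Notations.} We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. The constants $c,C>0$ do not depend on $N$ or $t$. Times are rounded down when necessary.

\subsection{Preliminary results}

Fix $X\in\mathrm{St}(N,r)$ and let $M=V^\top X$. Let $X^+$ and $M^+$ be their values after one step with noise $W$. Put $\Xi=(W+W^\top)/(2\sqrt N)$ and $\Pi=I-XX^\top$, and define $\zeta=(F,B,H)$ by
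\[
F=V^\top\Pi\,\Xi X,\qquad B=X^\top\Xi X,\qquad H=X^\top\Xi\,\Pi\,\Xi X-\sigma_N^2I .
\]

\begin{lem}\label{lem:step}
We have $M^+=\Psi(M;\zeta)$, where
\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi(M;\zeta)&=\big(M+\eta(I-MM^\top)\Lambda M\Lambda+\eta F\Lambda+\eta M\Omega\big)(I+\eta^2\Gamma)^{-1/2},\\
\Omega&=\tfrac12[M^\top\Lambda M+B,\Lambda],\\
\Gamma&=\Lambda\big(M^\top\Lambda(I-MM^\top)\Lambda M+M^\top\Lambda F+F^\top\Lambda M+\sigma_N^2I+H\big)\Lambda-\Omega^2 .
\end{aligned}
\end{equation}
Moreover $\E\zeta=0$, $\E|\zeta|^q\le C_qN^{-q/2}$ for every $q\geq 1$ uniformly in $X$, and
\begin{equation}\label{eq:cov}
\E F_{ij}F_{kl}=\frac{\sigma^2}N(I-MM^\top)_{ik}\mathbf 1_{j=l}.
\end{equation}
\end{lem}

\begin{proof}
We have $-\frac\delta N\nabla\mathcal L=\eta(V\Lambda M+\Xi X)\Lambda$. Projecting on the tangent space gives $U=\eta\Pi(V\Lambda M+\Xi X)\Lambda+\eta X\Omega$. Hence $U^\top U=\eta^2\Gamma$, and~\eqref{eq:Psi} follows.

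For vectors $x,y,x',y'$ we have
\[
\E(x^\top\Xi y)(x'^\top\Xi y')=\frac{\sigma^2}N\big(\langle x,x'\rangle\langle y,y'\rangle+\langle x,y'\rangle\langle y,x'\rangle\big).
\]
This gives~\eqref{eq:cov} and $\E H=0$. For a unit vector $x$, the linear map $W\mapsto\Xi x$ has norm at most $N^{-1/2}$ and rank at most $N$. So the entries of $F$ and $B$ are linear forms in $W$ of norm at most $N^{-1/2}$, and are sub-Gaussian at that scale. The entries of $H$ are centered quadratic forms with Frobenius norm at most $N^{-1/2}$. By the Hanson--Wright inequality~\cite{RV}, the $L^q$ norm of a centered quadratic form in $W$ is at most $C_q$ times its Frobenius norm.
\end{proof}

\begin{lem}\label{lem:large}
Uniformly in $X$ and $\eta>0$, we have $\|M^+\|^2\le1-c\min\{\eta^2,1\}$ with probability $1-o(1)$.
\end{lem}

\begin{proof}
Let $\Pi'$ project on the orthogonal complement of the columns of $V$ and $X$. Then $\Pi'X^+=\eta\Pi'\Xi X\Lambda(I+\eta^2\Gamma)^{-1/2}$. The estimate for $H$ shows in the same way that $X^\top\Xi\Pi'\Xi X\to\sigma^2I$ in probability. Also $\|\Gamma\|\le C$ with probability $1-o(1)$. Therefore
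\[
I-(M^+)^\top M^+\succeq(X^+)^\top\Pi'X^+\succeq\frac{c\eta^2}{1+C\eta^2}I.\qedhere
\]
\end{proof}

Let $\zeta_t$ be the noise in the step from $t$ to $t+1$. Fix $\gamma\in(0,1/10)$, small enough in terms of $\lambda$ and $\mu$. By Lemma~\ref{lem:step}, the conditional probability that $|\zeta_t|>N^{-1/2+\gamma}$ decays faster than every power of $N$. So for any polynomial time horizon, the \emph{good event} that $|\zeta_t|\le N^{-1/2+\gamma}$ at all steps has probability $1-o(1)$.

Write $\psi(M)=\Psi(M;0)$. For bounded $\eta$, the function $(\Psi-M)/\eta$ is smooth in all its arguments near $\{\|M\|\le1,\zeta=0\}$, because $\Gamma\succeq0$ on this set. Hence, for small $\zeta$,
\begin{equation}\label{eq:crude}
\begin{aligned}
M^+&=\psi(M)+O(\eta|\zeta|),\\
\psi(M)&=M+\eta\Big(\Lambda M\Lambda-\tfrac12M(M^\top\Lambda M\Lambda+\Lambda M^\top\Lambda M)\Big)+O(\eta^2).
\end{aligned}
\end{equation}
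The map $\psi$ commutes with changing the signs of columns, and it acts separately on the blocks of a block diagonal matrix. On a $1\times1$ block in position $i$ it is $u\mapsto ug_i(u)$, where
\[
g_i(u)=\frac{1+\eta\lambda_i^2(1-u^2)}{\big(1+\eta^2\lambda_i^2(\sigma_N^2+\lambda_i^2u^2(1-u^2))\big)^{1/2}} .
\]
For small $\eta$, the equation $g_i(u)=1$ has a unique root $u_i^\ast\in[0,1]$. By the implicit function theorem applied to $(g_i-1)/\eta$, the root is smooth in $\eta$, and
\begin{equation}\label{eq:ustar}
1-(u_i^\ast)^2=\tfrac12\eta\sigma_N^2+O(\eta^2).
\end{equation}

\subsection{Estimates near the equator}

Since $\psi$ is odd, Taylor expansion of~\eqref{eq:Psi} gives, for bounded $\eta$ and small $\zeta$,
\begin{equation}\label{eq:lin}
m_{ij}^+=\rho_{ij}m_{ij}+\eta\lambda_jh_j^{-1}F_{ij}+O\big(\eta(|M|^3+|M||\zeta|+|\zeta|^2)\big).
\end{equation}

\begin{lem}\label{lem:linear}
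Let $\eta$ be admissible, assume~\eqref{eq:init}, and set $t_0=\lfloor\log N/(20\lambda_1^2\eta)\rfloor$. Then, for all $i,j$,
\[
\max_{t\le t_0}\,\varsigma^{-1}\big|\rho_{ij}^{-t}m_{ij}(t)-m_{ij}(0)\big|\to0\quad\text{in probability}.
\]
\end{lem}

\begin{proof}
Stop when $|M_t|>\varsigma N^{1/10}$. Before that time, on the good event, the remainder in~\eqref{eq:lin} is $O(\eta\varsigma N^{-1/5})$. Divide~\eqref{eq:lin} by $\rho_{ij}^{t+1}$ and sum over $t$. Since $\rho_{ij}\ge1+c\eta$, the remainders contribute $o(\varsigma)$. The terms in $F$ form a martingale of variance $O(\eta/N)=o(\varsigma^2)$. Doob's inequality gives the claim up to the stopping time. Since $\rho_{ij}^{t_0}\le N^{1/20}$, the stopping time exceeds $t_0$ with probability $1-o(1)$.
\end{proof}

By Skorokhod's representation theorem, we may \emph{argue pathwise}. This means that we fix a realization along which $M_0/\varsigma\to G$, the convergence in Lemma~\ref{lem:linear} holds, and the good event occurs for all large $N$. Constants may then depend on $G$.

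\subsection{Estimates near the orthogonal group}

For $M$ near $\Or$, write its polar decomposition as $M=QP$, with $P=u_r^\ast I+R$. Set $E=\varepsilon\mu$, $\tilde E=Q^\top EQ$ and $\tilde\Lambda=\lambda I+\tilde E$, and let
\[
x=(R,\tilde E,E),\qquad y=(y_1,y_2,y_3)=(\eta Q^\top F,\ \eta[B,E],\ \eta^2H).
\]
In these variables~\eqref{eq:Psi} reads
\begin{equation}\label{eq:polar}
\begin{aligned}
Q^\top M^+&=\big(P+\eta(I-P^2)\tilde\Lambda P\Lambda+y_1\Lambda+\eta P\Omega\big)(I+\eta^2\Gamma)^{-1/2},\\
\eta\Omega&=\tfrac\eta2[P\tilde\Lambda P,E]+\tfrac12y_2,\\
\eta^2\Gamma&=\Lambda\big(\eta^2P\tilde\Lambda(I-P^2)\tilde\Lambda P+\eta P\tilde\Lambda y_1+\eta y_1^\top\tilde\Lambda P+\eta^2\sigma_N^2I+y_3\big)\Lambda-(\eta\Omega)^2 .
\end{aligned}
\end{equation}
Write the polar decomposition of this matrix as $e^\Theta(P+\Sigma)$, so that $Q^+=Qe^\Theta$ and $R^+=R+\Sigma$. We regard $x$ as an arbitrary triple of symmetric matrices. Then $\Theta$ and $\Sigma$ are smooth functions of $(x,y,\eta)$ near the origin, uniformly in $N$, and they vanish when $y=0$ and $\eta=0$.

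\begin{lem}\label{lem:polar}
For $y=0$,
\[
\Theta=\eta\Big(\tfrac12[\tilde E,E]-\lambda[R,\tilde E]+O(|x|^3+\eta|x|^2)\Big),\qquad
\Sigma=\eta\Big(-2\lambda^2R+O(|x|^2+\eta|x|)\Big).
\]
For small $y$, the same expansions hold up to $O(|y|)$.
\end{lem}

\begin{proof}
For $y=0$, write $\Theta=\eta\Theta_0(x,\eta)$ and $\Sigma=\eta\Sigma_0(x,\eta)$, with $\Theta_0$ and $\Sigma_0$ smooth. Since $g_r(u_r^\ast)=1$, we have $\Sigma_0(0,\eta)=0$.

Suppose that only one of $R,\tilde E,E$ is nonzero. Then all matrices in~\eqref{eq:polar} are functions of one symmetric matrix, so $Q^\top M^+$ is symmetric and $\Theta=0$. Hence $\Theta_0(\cdot,\eta)$ and its differential vanish at $x=0$, for every $\eta$.

It remains to expand at $\eta=0$. There $P=I+R$ and
\[
\Theta_0P+\Sigma_0=(I-P^2)\tilde\Lambda P\Lambda+\tfrac12P[P\tilde\Lambda P,E].
\]
The linear part of the right-hand side is $-2\lambda^2R$. Up to $O(|x|^3)$, the skew-symmetric part of the left-hand side is $\Theta_0$. To the same order, those of the two terms on the right are $-\lambda[R,\tilde E]-\lambda[R,E]$ and $\lambda[R,E]+\frac12[\tilde E,E]$.
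\end{proof}

Note that $\frac\eta2[\tilde E,E]=\sa\nabla f(Q)$. If $\varepsilon,\eta\to0$, the lemma also gives
\begin{equation}\label{eq:Rpath}
|R_{t+1}|\le(1-\lambda^2\eta)|R_t|+\eta\big(o(\varepsilon)+CN^{-2/5}\big)
\end{equation}
on the good event, as long as $|R_t|$ is below a small constant.

\section{Proofs for small gaps}\label{sec:small}

\subsection{Diffusion limit on the orthogonal group}

\begin{prop}\label{prop:diff}
Let $\eta$ be admissible and $\varepsilon\to0$. Suppose that $M_0$ converges in law to a random element of $\Or$. Then $\max_{t\le n}|R_t|\to0$ in probability. If moreover $(\sa n,\sd n)\to(a,b)\in[0,\infty)^2$, then $(M_{sn})_{0\le s\le1}$ converges in law to the process with generator $\mathcal A=a\langle\nabla f,\nabla\rangle+b\Delta$ started at that element.
\end{prop}

\begin{proof}
The first claim follows from~\eqref{eq:Rpath}. Choose $\theta_N\to0$ such that $\max_{t\le n}|R_t|\le\theta_N$ with probability $1-o(1)$. We stop the process when $|R_t|>\theta_N$. We also stop it, without performing the step, when $|\zeta_t|>N^{-1/2+\gamma}$. Put
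\[
\nu=\varepsilon+\eta N^{-1/2},\qquad \se=\eta(\nu^2+|R|^2),
\]
so that $\eta\nu^2\asymp\sa+\sd$. Since $\se\ge\eta^3/N$, the discarded step changes the conditional expectations below by $o(\se)$. All estimates are uniform over the states before stopping, and $\E_t$ denotes expectation given the past.

\emph{Step 1: moments of the increments.} We have $\E_ty=0$ and
\[
\E_t(|y_2|^2+|y_3|^2)\le C(\eta^2\varepsilon^2+\eta^4)/N=o(\se).
\]
By~\eqref{eq:cov}, \eqref{eq:ustar} and the bound $\eta^2|R|/N\le\eta\nu|R|/\sqrt N=o(\se)$,
\[
\E_t(y_1)_{ij}(y_1)_{kl}=\frac{\eta^2\sigma^2}N(I-P^2)_{ik}\mathbf 1_{j=l}=\frac{2\sd}{\lambda^2}\mathbf 1_{i=k}\mathbf 1_{j=l}+o(\se).
\]
Expand $\Theta$ and $\Sigma$ to second order in $y$. The linear terms have mean zero. In terms of second order we may replace $(x,\eta)$ by $(0,0)$ and $y$ by $(y_1,0,0)$, at a cost of $o(\se)$.

At that point $e^\Theta=\pol(I+\lambda y_1)$. The linear part of $\Theta$ is $\lambda$ times the skew-symmetric part of $y_1$. The mean of its quadratic part, under the isotropic covariance above, is a skew-symmetric matrix invariant under conjugation by $\Or$, so it vanishes. With Lemma~\ref{lem:polar} we obtain
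\begin{equation}\label{eq:mom}
\begin{aligned}
\E_t\Theta&=\sa\nabla f(Q)-\eta\lambda[R,\tilde E]+o(\se),&\qquad\E_t\,\Theta\otimes\Theta&=2\sd\,\mathrm{Id}+o(\se),\\
\E_t\Sigma&=-2\eta\lambda^2R+o\big(\eta(\nu+|R|)\big),&\E_t|\Sigma|^2&\le C\sd+o(\se),
\end{aligned}
\end{equation}
where $\mathrm{Id}$ is the identity on skew-symmetric matrices.

The second line gives $\E_t|R_{t+1}|^2\le(1-\eta\lambda^2)|R_t|^2+C\eta\nu^2$. Summing over the times $t<n$ before stopping yields
\begin{equation}\label{eq:sume}
\E\sum_t\se_t\le C(\theta_N^2+\eta\nu^2n)=O(1).
\end{equation}

\emph{Step 2: removal of the fast variable.} The term $\eta\lambda[R,\tilde E]$ can be as large as the drift, so we cancel it with a corrector. For a smooth function $\phi$ on $\Or$, \eqref{eq:mom} gives
\[
\E_t\phi(Q^+)-\phi(Q)=\sa\langle\nabla f,\nabla\phi\rangle+\sd\Delta\phi-\eta\lambda\langle\nabla\phi,[R,\tilde E]\rangle+o(\se).
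\]
Let $\chi(Q,R)=-\frac1{2\lambda}\langle\nabla\phi(Q),[R,Q^\top\mu Q]\rangle$. It is smooth in $Q$ and linear in $R$. Using~\eqref{eq:mom} again,
\[
\varepsilon\,\E_t\big[\chi(Q^+,R^+)-\chi(Q,R)\big]=\varepsilon\chi(Q,\E_t\Sigma)+O(\varepsilon\se)=\eta\lambda\langle\nabla\phi,[R,\tilde E]\rangle+o(\se).
\]
Add the two identities, sum over time, and use~\eqref{eq:sume} and $\varepsilon\chi=o(1)$. For the stopped process, we find that
\[
\phi(Q_{sn})-\int_0^s\mathcal A\phi(Q_{s'n})\,ds'
\]
differs from a martingale by $o(1)$ in the norm $\E\sup_{s\le1}|\cdot|$.

On a compact manifold, this property for all smooth $\phi$ implies tightness, and every limit point solves the martingale problem for $\mathcal A$~\cite[Sections 3.9 and 4.8]{EK}. That problem is well posed, since it corresponds to an SDE with smooth coefficients.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dyn}}

For (a) we argue pathwise. Let $K_t$ have entries $m_{ij}(t)/(\varsigma\rho_{ij}^t)$. By Lemma~\ref{lem:linear}, $K_t\to G$ uniformly for $t\le t_0$. We have
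\[
\log(\rho_{ij}/\rho_{rr})=\eta\varepsilon\big(\lambda(\mu_i+\mu_j)+o(1)\big).
\]
Hence $\varsigma\rho_{ij}^{t_\ast}\to e^{\ell(\mu_i+\mu_j)/\lambda}$, and $\varsigma\rho_{ij}^t\asymp\rho_{rr}^{t-t_\ast}$ for $t\le t_\ast$. For $t_0\le t<t_\ast$, \eqref{eq:lin} therefore gives
\[
|K_{t+1}-K_t|\le C\eta\big(\rho_{rr}^{2(t-t_\ast)}|K_t|^3+N^\gamma\rho_{rr}^{-t}\big).
\]
Since $\rho_{rr}^{t_0}\ge N^c$ and $\gamma$ is small, the last terms have sum $o(1)$. So for large fixed $T$, we have $|K_t-G|\le Ce^{-cT}+o(1)$ for all $t\le t_\ast-T/\eta$. This proves (a) for $s=-\infty$. It also shows that every limit point of $M_{t_\ast-T/\eta}$ has the form $e^{-\lambda^2T}G'$ with $|G'-G_\ell|\le Ce^{-cT}$.

From then on, \eqref{eq:crude} is an Euler scheme, with error $o(\eta)$ per step, for $\dot M=\lambda^2(M-MM^\top M)$. The solution that equals $e^{-\lambda^2T}G'$ at time $-T$ is
\[
M(s)=G'\big(e^{-2\lambda^2s}I+(1-e^{-2\lambda^2(s+T)})G'^\top G'\big)^{-1/2}.
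\]
Letting $T\to\infty$ proves (a).

Now let $\eta(n-t_\ast)\to\infty$. By (a), there is a deterministic $t'\le n$, with $\eta(t'-t_\ast)\to\infty$ slowly, such that $M_{t'}\Rightarrow\pol(G_\ell)$. As $\eta t'=O(\log N)$, we have $(\sa+\sd)t'\to0$. Proposition~\ref{prop:diff}, applied from time $t'$, gives subspace recovery and (b).

For (c), fix $T$ and apply the proposition from time $n-T/\sd\ge t'$. Every limit point of the law of $M_n$ is then the law at time $T$ of the diffusion with generator $\beta\langle\nabla f,\nabla\rangle+\Delta$, for some initial law. This initial law gives mass $1/2$ to each component of $\Or$, because $\pol(G_\ell)$ does and $Q_t$ moves by small steps.

On each component the diffusion is elliptic and reversible for $e^{\beta f}$. It therefore converges to equilibrium as $T\to\infty$, uniformly in the initial law. Finally, $e^{\beta f}$ gives the two components equal mass, since $f$ is invariant under changing the sign of a column. \qed

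\section{Proof of sequential elimination}\label{sec:large}

We prove Theorem~\ref{thm:seq}, arguing pathwise. Set $L=\varepsilon\log N\to\infty$ and $t_{r+1}=t_r+\lceil L/\eta\rceil$. The smoothness of $\eta^{-1}\log\rho_{kk}$ gives
\begin{equation}\label{eq:gaps}
\eta(t_{k+1}-t_k)\asymp L\qquad(1\le k\le r).
\end{equation}

\subsection{Rescaled correlations}

Define $u_i(0)=N^{-1/2}$ and $u_i(t+1)=u_i(t)g_i(u_i(t))$. The map $u\mapsto ug_i(u)$ is increasing on $[0,1]$, so $u_i(t)$ increases to $u_i^\ast$. Since $g_i(u)=\rho_{ii}(1+O(\eta u^2))$, we have $u_i(t)=N^{-1/2}\rho_{ii}^t\exp(O(u_i(t)^2))$ while $u_i(t)\le1/2$. The recursion is also an Euler scheme for $\dot u=\lambda_i^2u(1-u^2)$. Therefore
\begin{equation}\label{eq:u}
u_i(t)\asymp\min\{1,\rho_{ii}^{t-t_i}\},\qquad u_i(t_i+s/\eta)=(1+e^{-2\lambda_i^2s})^{-1/2}+o(1)
\end{equation}
for bounded $s$.

We shall scale row $i$ and column $i$ by roughly $\sqrt{u_i}$. A correction is needed because the factor $h_j$ in $\rho_{ij}$ affects only columns. Let $\log\bar h(t)$ equal $\log h_1$ on $[0,t_1]$, and interpolate linearly between the values $\log h_k$ at the times $t_k$. Put
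\[
\xi_i(t)=\frac t2\log\frac{h_i}{\bar h(t)}\ \text{ for }t\le t_i,\qquad \xi_i(t)=0\ \text{ for }t\ge t_i .
\]
Since $\log(h_i/h_j)=O(\eta^2\varepsilon)$ and $\eta t_r=O(\log N)$, \eqref{eq:gaps} shows that the increments of $\xi_i$ are $O(\eta^2)$. Define
\[
d_i=\sqrt{u_i}\,e^{\xi_i},\qquad d_i'=\sqrt{u_i}\,e^{-\xi_i},\qquad (K_t)_{ij}=\frac{m_{ij}(t)}{d_i(t)d_j'(t)} .
\]
Because $\xi_i(0)=\xi_i(t_i)=0$, \eqref{eq:u} gives
\begin{equation}\label{eq:d}
c\min\{1,N^{-1/4}e^{c\eta t}\}\le d_i(t),\,d_i'(t)\le C\min\{1,e^{c\eta(t-t_i)}\}.
\end{equation}

Let $D=\diag(d_i)$ and $D'=\diag(d_i')$. Expanding the inverse square root in~\eqref{eq:Psi} as a power series shows that $D^{-1}\psi(DKD')D'^{-1}$ is a smooth function of $(K,D^2,D'^2,\eta)$ on bounded sets, for small $\eta$. No negative power of $D$ or $D'$ remains. By~\eqref{eq:crude} and~\eqref{eq:d}, for $t\ge t_0$ and small $\gamma$,
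\begin{equation}\label{eq:K}
K_{t+1}=K_t+\eta\mathcal F_t(K_t)+e_t,\qquad |e_t|\le\eta N^{-c}\le\eta e^{-cL}.
\end{equation}
Up to $O(\eta)$ in $C^1$ on bounded sets, $\mathcal F_t(K)_{ij}$ equals
\begin{equation}\label{eq:field}
\Big(\lambda_i\lambda_j-\frac{\lambda_i^2(1-u_i^2)+\lambda_j^2(1-u_j^2)}2\Big)K_{ij}-\frac12\sum_{p,q}\lambda_p(\lambda_j+\lambda_q)\,d_p^2d_q'^2\,K_{iq}K_{pq}K_{pj}.
\end{equation}
We use three properties of this recursion.

\smallskip
\emph{(i) Invariance.} For every $k$, the map $K\mapsto K+\eta\mathcal F_t(K)$ preserves the set of matrices $\diag(I_k,K')$. This holds exactly, because $\psi$ acts separately on blocks and $d_id_i'=u_i$.

\smallskip
\emph{(ii) Damping.} Let $\circ$ denote the entrywise product, and set
\[
\kappa_{ij}=\frac{\rho_{ij}}{\sqrt{\rho_{ii}\rho_{jj}h_i/h_j}}=\Big(1-\frac{\eta(\lambda_i-\lambda_j)^2}{(1+\eta\lambda_i^2)(1+\eta\lambda_j^2)}\Big)^{1/2}\le1 .
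\]
For $t<t_{k+1}$ and $i,j>k$, the increment of $\xi_i-\xi_j$ is $\frac12\log(h_i/h_j)$. By~\eqref{eq:d}, the map in (i) therefore sends $K'$ to $\kappa\circ K'+O(\eta e^{c\eta(t-t_{k+1})})$.

\smallskip
\emph{(iii) Dissipation.} Take $d_i=d_i'=u_i=\mathbf 1_{i\le k}$ in~\eqref{eq:field}, and let $\mathcal J$ be the differential at any point $\diag(I_k,K')$. With $q_{ij}=\lambda_i^2-\lambda_i\lambda_j+\lambda_j^2$, we find
\[
-2(\mathcal JZ)_{ij}=\begin{cases}(q_{ij}+\lambda_j^2)Z_{ij}+\lambda_j(\lambda_i+\lambda_j)Z_{ji},&i,j\le k,\\ q_{ij}Z_{ij},&i\le k<j,\\ ((\lambda_i-\lambda_j)^2+\lambda_j^2)Z_{ij},&j\le k<i.\end{cases}
\]
Thus $\mathcal J$ is uniformly negative on the diagonal entries with $i\le k$, and on the entries with exactly one index at most $k$. On a pair $(Z_{ij},Z_{ji})$ with $i<j\le k$, its quadratic form is nonpositive, because
\[
2\sqrt{(q_{ij}+\lambda_i^2)(q_{ij}+\lambda_j^2)}\ge2(q_{ij}+\lambda_i\lambda_j)=2(\lambda_i^2+\lambda_j^2)\ge(\lambda_i+\lambda_j)^2 .
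\]
The form is negative definite if $\lambda_i\ne\lambda_j$.

\subsection{The elimination}

Let $\kappa^t$ denote the entrywise power, and set $S^{(0)}=\lim\kappa^{t_1}\circ G$. There are two cases.
\begin{itemize}
\item If $\varepsilon^2\log N\to\infty$, then $S^{(0)}$ is the diagonal part of $G$.
\item If $\varepsilon^2\log N$ is bounded, then $S^{(0)}$ has independent nondegenerate Gaussian entries. Moreover $\varepsilon\to0$ and $\kappa_{ij}^{t_{r+1}-t_1}=1-O(\varepsilon^2L)\to1$.
\end{itemize}
In both cases the leading principal minors of $S^{(0)}$ are almost surely nonzero. After changing the signs of columns, we may assume that they are positive. Let $S^{(k)}$ be the Schur complement of the leading $k\times k$ block, indexed by $k+1,\dots,r$. Put $K^{(k)}=\diag(I_k,S^{(k)})$.

\begin{lem}\label{lem:elim}
Let $1\le k\le r$.
\begin{enumerate}
\item[(a)] Locally uniformly in $s\in\R$, $K_{t_k+s/\eta}$ converges to a curve $\diag(I_{k-1},\mathcal K(s))$, which tends to $K^{(k)}$ as $s\to\infty$.
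\item[(b)] With $\mathcal I=[t_k+T/\eta,\,t_{k+1}-T/\eta]$, we have $\lim_{T\to\infty}\limsup_N\max_{t\in\mathcal I}|K_t-K^{(k)}|=0$. Moreover, there is $c_k>0$ such that, for each large $T$, the first $k$ rows and columns of $K_t-I$ are $O(e^{-c_kL})$ at the right end of $\mathcal I$.
\end{enumerate}
\end{lem}

\begin{proof}
Lemma~\ref{lem:linear} gives $K_{t_0}=\kappa^{t_0}\circ G+o(1)$. By~\eqref{eq:K} and (ii) with $k=0$, for large $T$,
\begin{equation}\label{eq:first}
|K_t-\kappa^t\circ G|\le Ce^{-cT}+o(1)\qquad(t_0\le t\le t_1-T/\eta).
\end{equation}
We proceed by induction on $k$. Let $z_t$ collect the entries of $K_t-I$ with $\min(i,j)<k$, and let $w_t$ collect those with $\min(i,j)=k$. Let $K_t'$ be the block of $K_t$ with $i,j>k$.

\emph{Proof of (a).} Write $S=S^{(k-1)}$. By~\eqref{eq:first} or the induction hypothesis, every limit point of $K_{t_k-T/\eta}$ has the form $\diag(I_{k-1},S_T)$, where $S_T\to S$ as $T\to\infty$. For bounded $s=\eta(t-t_k)$, \eqref{eq:K} is an Euler scheme. In its limit $d_i=d_i'=1$ for $i<k$, and $d_i=d_i'=0$ for $i>k$. The first $k-1$ rows and columns stay fixed by (i). For $i,j\ge k$ the limiting equation is
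\begin{equation}\label{eq:window}
\dot K_{ij}=-\tfrac12(\lambda_i-\lambda_j)^2K_{ij}+\tfrac12\lambda_ku^2\Big(\lambda_k(\mathbf 1_{i=k}+\mathbf 1_{j=k})K_{ij}-(\lambda_j+\lambda_k)K_{ik}K_{kk}K_{kj}\Big).
\end{equation}
Here $u(s)=(1+e^{-2\lambda_k^2s})^{-1/2}$, and the $\lambda_i$ stand for their limits.

Either $S$ is diagonal or these limits are all equal. In both cases, with $m(s)=S_{kk}(S_{kk}^2+e^{-2\lambda_k^2s})^{-1/2}$, differentiation shows that~\eqref{eq:window} has the solution
\[
\mathcal K_{kk}=\frac mu,\qquad(\mathcal K_{ik},\mathcal K_{kj})=\frac{(1-m^2)^{1/2}}{(1-u^2)^{1/4}}(S_{ik},S_{kj}),\qquad\mathcal K_{ij}=S_{ij}-\big(1-\sqrt{1-m^2}\big)\frac{S_{ik}S_{kj}}{S_{kk}},
\]
where $i,j>k$. It joins $S$ at $s=-\infty$ to $\diag(1,S^{(k)})$ at $s=+\infty$.

The first term in~\eqref{eq:window} is dissipative, and $u^2$ is integrable at $-\infty$. By Gronwall's inequality, the solution started from $S_T$ at time $-T$ converges locally uniformly to $\mathcal K$ as $T\to\infty$. This proves (a).

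By (i), we also have $|z_{t+1}|\le(1+C\eta)|z_t|+|e_t|$ on this window. Hence $|z_{t_k+s/\eta}|=O(e^{-c'L})$ for each fixed $s$, with $c'>0$ independent of $s$.

\emph{Proof of (b).} Let $t^\circ=t_k+T/\eta$ and fix a small $\theta>0$. Consider $t\in\mathcal I$ up to the first time that $|K_t-K^{(k)}|>\theta$. For large $T$ and $N$, both $d_i$ and $d_i'$ are within $\theta$ of $\mathbf 1_{i\le k}$ on $\mathcal I$. So the differential of $\mathcal F_t$ is $\mathcal J+O(\theta)$ on the $\theta$-ball around $K^{(k)}$.

By (i), the $z$-component of $\mathcal F_t$ vanishes when $z=0$, and its $w$-component vanishes when $z=w=0$. Properties (ii) and (iii) then give
\begin{align*}
|z_{t+1}|&\le(1+C\theta\eta)|z_t|+|e_t|,\\
|w_{t+1}|&\le(1-c\eta)|w_t|+C\eta|z_t|+|e_t|,\\
|K'_{t+1}-\kappa\circ K_t'|&\le C\eta\big(|z_t|+|w_t|+e^{c\eta(t-t_{k+1})}\big)+|e_t| .
\end{align*}
The interval $\mathcal I$ has $O(L/\eta)$ steps. For small $\theta$, the first inequality thus gives $|z_t|\le e^{-c''L}$ for some $c''>0$. The second gives $|w_t|\le e^{-c\eta(t-t^\circ)}|w_{t^\circ}|+Ce^{-c''L}$.

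In both of our cases, $\kappa^{t-t^\circ}\circ S^{(k)}\to S^{(k)}$ uniformly on $\mathcal I$. Summing the third inequality, we obtain
\[
|K_t-K^{(k)}|\le C|K_{t^\circ}-K^{(k)}|+Ce^{-cT}+o(1).
\]
By (a), the right-hand side tends to zero as $N\to\infty$ and then $T\to\infty$. So $K_t$ does not leave the $\theta$-ball, and the bounds hold on all of $\mathcal I$. By~\eqref{eq:gaps}, $z$ and $w$ are exponentially small in $L$ at its right end.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:seq}}]
For $n\le t_0$, Lemma~\ref{lem:linear} gives $M_n\to0$. Let $t'=t_r+L/(2\eta)$. By~\eqref{eq:first} and Lemma~\ref{lem:elim}, $K_t$ is bounded on $[t_0,t']$. The first claim then follows from~\eqref{eq:d}.

If $n\le t'$ and $\eta(n-t_k)\to\infty$, the lemma gives $(K_n)_{kk}\to1$. Since $u_k(n)\to1$, we get $m_{kk}(n)\to1$. In particular $M_{t'}\to I$, and Lemma~\ref{lem:stab} covers $n\ge t'$.
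\end{proof}

\section{Proof for two step sizes}\label{sec:two}

We prove Theorem~\ref{thm:two}. Let $\eta_c=2/(\sigma^2-\lambda^2)$ and $h=1+\eta_c\lambda^2$. Then $h^2=1+\eta_c^2\sigma^2\lambda^2$ and $\eta_c\sigma^2=h+1$. Fix $T>0$, and take
\[
\eta_1=\eta_c\Big(1-\frac{2\mu_1\varepsilon}\lambda\Big),\qquad n_1=\lfloor T/\varepsilon\rfloor,\qquad\eta_2=\frac{\log N}{\lambda^2n}.
\]

\emph{First phase.} For $\eta=\eta_1$, Taylor expansion gives
\[
\rho_{ij}=1+\varepsilon\alpha_{ij}+O(\varepsilon^2),\qquad\alpha_{ij}=\frac{\eta_c\lambda}{h^2}(h\mu_i+2\mu_1-\mu_j)>0 .
\]
Put $\varsigma=(N\varepsilon)^{-1/2}$, so that $M_0/\varsigma\to0$ in probability. Stop when $|M_t|/\varsigma$ exceeds a large constant. On the good event, the remainders in~\eqref{eq:lin}, summed over $t<n_1$ and divided by $\varsigma$, have $L^1$ norm at most
\[
\frac C{\varepsilon\varsigma}\Big(\varsigma^3+\frac\varsigma{\sqrt N}+\frac1N\Big)=O\Big(\frac1{\varepsilon\sqrt N}\Big)\to0 .
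\]
The martingale increments $F_t/\varsigma$ have conditional covariance $\varepsilon\sigma^2(\mathrm{Id}+o(1))$ by~\eqref{eq:cov}, and fourth moments $O(\varepsilon^2)$. By the martingale central limit theorem~\cite[Theorem 7.1.4]{EK}, their sums converge on the time scale $1/\varepsilon$ to $\sigma$ times a standard matrix Brownian motion $\mathcal B$. Solving the linear recursion and removing the stopping, we obtain $M_{n_1}/\varsigma\Rightarrow G^T$, where
\[
G^T_{ij}=\frac{\eta_c\lambda\sigma}h\,e^{\alpha_{ij}T}\int_0^Te^{-\alpha_{ij}s}\,d\mathcal B_{ij}(s).
\]

\emph{Second phase.} The state $X_{n_1}$ satisfies~\eqref{eq:init}. Since $n\gg1/\varepsilon\gtrsim\log N$, the step size $\eta_2$ is admissible and $n-n_1\sim n$. For this step size, $\eta_2(n-n_1-t_\ast)\to\infty$ and $(\sa+\sd)n\to0$. Theorem~\ref{thm:dyn}(b) gives
\[
M_n\Rightarrow\pol\big(e^{\ell\mu/\lambda}G^Te^{\ell\mu/\lambda}\big).
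\]

\emph{The limit $T\to\infty$.} Reverse the order of the columns. The argument of $\pol$ then has the form $D_TZ_TD_T'$. Here $Z_T$ converges almost surely to a matrix with independent nondegenerate Gaussian entries. The matrices $D_T$ and $D_T'$ are positive and diagonal, and in each of them the ratio of any diagonal entry to the next tends to infinity, uniformly for bounded $\ell$.

For each $k$, the leading principal minor of order $k$ therefore dominates all other minors of order $k$. In other words, the $k$th exterior power, divided by its first entry, converges to the projection on $e_1\wedge\dots\wedge e_k$. So the top $k$ left and right singular subspaces both converge to the span of $e_1,\dots,e_k$. As this holds for every $k$, the polar factor approaches the set of diagonal sign matrices. Letting $T\to\infty$ slowly with $N$ completes the proof. \qed

\appendix
\section{Stability lemma for exact recovery}

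\begin{lem}\label{lem:stab}
Let $\eta$ be admissible and $\varepsilon\ge1/\log N$. On the good event, if $M_{t'}\to I$, then $\max_{t'\le t\le n}|M_t-I|\to0$.
\end{lem}

\begin{proof}
Suppose first that $\varepsilon$ is bounded below. The matrix $M^\ast=\diag(u_i^\ast)=I+O(\eta)$ is a fixed point of $\psi$. The differential of $\psi$ there is $\mathrm{Id}+\eta\mathcal J+O(\eta^2)$, where $\mathcal J$ is the operator in (iii) with $k=r$. Its quadratic form is uniformly negative definite. Near $M^\ast$ we thus have
\[
|M_{t+1}-M^\ast|\le(1-c\eta)|M_t-M^\ast|+C\eta N^{-2/5},
\]
and the claim follows.

Suppose next that $\varepsilon\to0$. Then $|y|=O(\eta N^{-2/5})=o(\sa)$. Put $r_t=(1-\lambda^2\eta)^{t-t'}|R_{t'}|$. By~\eqref{eq:Rpath}, $|R_t|\le r_t+o(\varepsilon)$. Lemma~\ref{lem:polar} then gives $\Theta_t=\sa\nabla f(Q_t)+o(\sa)+O(\eta r_t)$. By~\eqref{eq:hess}, as long as $Q_t$ is near $I$,
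\[
\dist(Q_{t+1},I)\le(1-c\,\sa)\dist(Q_t,I)+o(\sa)+C\eta r_t .
\]
Since $\sum_t\eta r_t=O(|R_{t'}|)\to0$, the claim follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AL} Z.~Allen-Zhu and Y.~Li, \emph{First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate}, FOCS (2017).
\bibitem{BEVW} G.~Ben Arous, M.~A.~Erdogdu, N.~M.~Vural, and D.~Wu, \emph{Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws}, arXiv:2508.03688 (2025).
\bibitem{BGP2} G.~Ben Arous, C.~Gerbelot, and V.~Piccolo, \emph{Langevin dynamics for high-dimensional optimization: the case of multi-spiked tensor PCA}, arXiv:2408.06401 (2024).
\bibitem{BGP} G.~Ben Arous, C.~Gerbelot, and V.~Piccolo, \emph{Stochastic gradient descent in high dimensions for multi-spiked tensor PCA}, arXiv:2410.18162 (2024).
\bibitem{BGJ1} G.~Ben Arous, R.~Gheissari, and A.~Jagannath, \emph{Online stochastic gradient descent on non-convex losses from high-dimensional inference}, J. Mach. Learn. Res. \textbf{22} (2021), no.~106, 1--51.
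\bibitem{BGJ2} G.~Ben Arous, R.~Gheissari, and A.~Jagannath, \emph{High-dimensional limit theorems for SGD: effective dynamics and critical scaling}, Comm. Pure Appl. Math. \textbf{77} (2024), 2030--2080.
\bibitem{Bro} R.~W.~Brockett, \emph{Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems}, Linear Algebra Appl. \textbf{146} (1991), 79--91.
\bibitem{Dey} A.~Dey, \emph{The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$}, arXiv:2607.23914 (2026).
\bibitem{EK} S.~N.~Ethier and T.~G.~Kurtz, \emph{Markov processes: characterization and convergence}, Wiley, 1986.
\bibitem{HNW} D.~Huang, J.~Niles-Weed, and R.~Ward, \emph{Streaming $k$-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates}, COLT (2021).
\bibitem{Kus} H.~J.~Kushner, \emph{Approximation and weak convergence methods for random processes, with applications to stochastic systems theory}, MIT Press, 1984.
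\bibitem{LF} Z.~Li and J.~Feng, \emph{Discrete double-bracket flows for isotropic-noise invariant eigendecomposition}, arXiv:2602.13759 (2026).
\bibitem{Pas} F.~Pashakhanloo, \emph{Contribution of task-irrelevant stimuli to drift of neural representations}, arXiv:2510.21588 (2025).
\bibitem{PK} F.~Pashakhanloo and A.~Koulakov, \emph{Stochastic gradient descent-induced drift of representation in a two-layer neural network}, ICML (2023).
\bibitem{RV} M.~Rudelson and R.~Vershynin, \emph{Hanson--Wright inequality and sub-Gaussian concentration}, Electron. Commun. Probab. \textbf{18} (2013), no.~82.
\end{thebibliography}

\end{document}
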